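# The Exact Semidefinite Approximation Ratio for Phase Synchronization over the m-th Roots of Unity, m ≥ 6

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a nonnegative combination of terms $|z_k+\omega^c z_l|^2$, where $\omega=e^{2\pi i/m}$ and the variables are $m$-th roots of unity. The standard algorithm solves a complex semidefinite relaxation, draws a normal vector, and rounds each coordinate according to the sector containing it. We prove that, for every $m\ge6$, the worst-case ratio $\alpha_m$ of this algorithm equals the integrality ratio of the relaxation. Assuming the Unique Games Conjecture, every larger ratio is NP-hard to achieve. The main step is a complex counterpart of Borell's inequality. For $m\ge 6$ and correlations $0\le\rho\le\sqrt{0.465}$, the partition into $m$ equal sectors is the most noise stable map from $\mathbf C^N$ to the $m$-th roots of unity that commutes with multiplication by $\omega$. This holds in every dimension, and the range of $\rho$ contains the worst case of the algorithm.

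**Keywords:** complex SDP relaxation, roots of unity, noise stability, integrality ratio, hardness of approximation.

**MSC subject classification:** 90C22, 90C20, 60E15, 68Q17.

## 1 Introduction

The max-cut algorithm of Goemans and Williamson [5] is best possible in two senses. Feige and Schechtman [4] showed that its ratio equals the integrality ratio of the semidefinite programming (SDP) relaxation. Under the Unique Games Conjecture [10], any improvement is NP-hard [11, 13]. The second result rests on Borell's theorem [2] that half-spaces are the most noise stable sets in Gaussian space.

Goemans and Williamson [6] later used complex SDP for max-3-cut. Zhang and Huang [17] extended their rounding rule to variables in $B_m=\{1,\omega,\dots,\omega^{m-1}\}$. They proved that rounding turns a covariance $z$ into the expected product

$$F_m(z)=\frac{m\sin^2(\pi/m)}{2\pi^2}\sum_{j=0}^{m-1}\omega^j\arccos^2\big(-\mathrm{Re}\,(\omega^{-j}z)\big).$$

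This describes the performance of the sector rule completely, but does not say whether another rule can do better.

For arbitrary positive semidefinite objectives, that question involves only the linear term of $F_m$; see [16, 12, 3]. For objectives of max-cut type it involves the whole function, and one needs an inequality like Borell's for a partition into $m$ parts. Heilman [7] recently obtained such an inequality for three parts and correlations in $[-1/2,2/5]$, by a computer-assisted proof. This settles max-3-cut under the Unique Games Conjecture. For a range of correlations he also proved the conjecture of Hwang, Neeman, Parekh, Thompson and Wright [9] on maps into the unit sphere of $\mathbf R^k$, $k\ge3$. We know of no sharp result of this type for the sector rule with finite $m\ge5$.

We study the synchronization model

$$\text{(SY)}\qquad \max\ \sum_e w_e\,|z_{k_e}+\omega^{c_e}z_{l_e}|^2\qquad\text{s.t. } z_1,\dots,z_n\in B_m,$$

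where $w_e\ge0$ and the $c_e$ are integers. Put

$$\alpha_m=\min_{0\le r\le1}\frac{1+F_m(r)}{1+r}.$$

For example, $\alpha_6\approx0.906$, $\alpha_7\approx0.914$ and $\alpha_8\approx0.919$. As $m\to\infty$, $\alpha_m$ tends to the constant $0.9349$ of [17]. For every $m\ge6$ we prove the following.

* The sector rule achieves the ratio $\alpha_m$ on (SY).
* The integrality ratio of the complex SDP relaxation is exactly $\alpha_m$.
* Under the Unique Games Conjecture, every ratio larger than $\alpha_m$ is NP-hard to achieve.

The cases $m=2$ and $m=4$ follow from the known results on max-cut, since $B_4$ is a product of two two-point sets. Thus only $m=3$ and $m=5$ remain, and our estimates do not reach them. Our hard instances use complex coefficients $\omega^{c_e}$; we make no hardness claim for real data.

The proof depends on a noise stability inequality, Theorem 2.5, which we establish for $m\ge6$ and $0\le\rho\le\sqrt{0.465}$. Two ideas are borrowed. The decomposition over concentric circles comes from [9], and the treatment of the circular means by a Laguerre matrix comes from [7]. To these we add a sharp inequality on each circle, obtained by cutting out a part of the circle and extending the function from that part by symmetry. We also control the remaining $N-1$ coordinates directly, through their Hermite degrees, so the variational dimension reduction of [8] is not needed.

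Section 2 is devoted to this inequality. In Section 3 we turn to (SY): the algorithm is analyzed in Subsection 3.1, its optimality is proved in Subsection 3.2, and the limit $m\to\infty$ is taken in Subsection 3.3.

**Notation.** Congruences are modulo $m$, and $d(k)$ is the distance from the integer $k$ to $1+m\mathbf Z$. We put

$$a_l=\Big(\frac{\sin(\pi l/m)}{\pi l/m}\Big)^2,\qquad a_0=1,\qquad \kappa=a_1,\qquad \rho_0=\sqrt{0.465}=0.68190\ldots$$

Note that $\kappa\ge9/\pi^2>0.9118$ for $m\ge6$, and $\kappa>0.9346$ for $m\ge7$. The sector rule is $\sigma(\xi)=\omega^j$ for $\mathrm{Arg}\,\xi\in[2\pi j/m,2\pi(j+1)/m)$. The Fourier coefficients of a function $u$ on $\mathbf T=\mathbf R/2\pi\mathbf Z$ are $\hat u(k)=\frac1{2\pi}\int u(\theta)e^{-ik\theta}d\theta$. All functions are measurable.

## 2 Complex Normal Vectors and Sector Partitions

Let $X,X'\in\mathbf C^N$ be independent, each with independent coordinates of density $\pi^{-1}e^{-|x|^2}$. Put $Y=\rho X+\sqrt{1-\rho^2}\,X'$. We call $(X,Y)$ a *$\rho$-pair*. Its law is symmetric in $X$ and $Y$.

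We begin with $N=1$ and $0<\rho<1$. Write $\tau=|X|^2$, $\tau'=|Y|^2$ and $\Theta=\mathrm{Arg}\,Y-\mathrm{Arg}\,X$. Given $X$, we may realize $Y$ as the position at a fixed time of a planar Brownian motion $W$ started at $\rho X$. By the skew-product representation [15, Chapter V, §2], the angle of $W$ is a real Brownian motion, independent of $|W|$, run with the clock $H=\int|W_s|^{-2}ds$. Hence the random variable $y=e^{-H/2}\in(0,1)$ satisfies

$$\mathsf E[e^{ik\Theta}\mid\tau,\tau',y]=y^{k^2}.\tag{1}$$

Moreover, $\mathrm{Arg}\,X$ is uniform and independent of $(\tau,\tau',y,\Theta)$.

Integration in polar coordinates gives, for $k\ge1$,

$$h_k(\tau):=\mathsf E[y^{k^2}\mid\tau]=e^{-x}\sum_{n\ge0}\frac{\Gamma(n+k/2+1)}{n!\,(n+k)!}\,x^{n+k/2},\qquad x=\frac{\rho^2\tau}{1-\rho^2}.\tag{2}$$

By (1) and symmetry, $\mathsf E[y^{k^2}\mid\tau']=h_k(\tau')$. Integrating (2) against $e^{-\tau}d\tau$ and applying Euler's transformation, we get the classical formula

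$$g_k(\rho):=\mathsf E\,y^{k^2}=\frac{\Gamma(k/2+1)^2}{k!}\,\rho^k\,{}_2F_1\Big(\frac k2,\frac k2;k+1;\rho^2\Big).\tag{3}$$

Thus $g_k$ has nonnegative Taylor coefficients, $g_k(1)=1$, and $g_k$ decreases with $k$.

The Fourier coefficients of $\theta\mapsto\sigma(e^{i\theta})$ vanish unless $k\equiv1$, in which case their squared modulus is $\kappa/k^2$. The formula of [17] states that $\mathsf E\,\sigma(\xi)\overline{\sigma(\eta)}=F_m(z)$ for a standard complex normal pair with $\mathsf E\,\xi\bar\eta=z$. It can therefore be written as

$$F_m(re^{i\varphi})=\kappa\sum_{k\equiv1}\frac{g_{|k|}(r)}{k^2}\,e^{ik\varphi},\qquad\text{where }\ \kappa\sum_{k\equiv1}\frac1{k^2}=1.\tag{4}$$

In particular,

$$F_m(\rho)=\mathsf E\,\Psi(y),\qquad \Psi(y):=\kappa\sum_{k\equiv1}\frac{y^{k^2}}{k^2}.\tag{5}$$

In the next three lemmas, $y\in(0,1)$ is a fixed number.

**Lemma 2.1** *If $u:\mathbf T\to B_m$ satisfies $u(\theta+2\pi/m)=\omega u(\theta)$, then $\sum_k y^{k^2}|\hat u(k)|^2\le\Psi(y)$.*

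**Proof.** By Jacobi's triple product,

$$p(t):=\sum_ky^{k^2}e^{ikt}=\prod_{n\ge1}(1-y^{2n})(1+2y^{2n-1}\cos t+y^{4n-2})$$

is an increasing function of $\cos t$. Put

$$A(t)=\frac1{2\pi}\int u(\theta+t)\overline{u(\theta)}\,d\theta,\qquad K(t)=\sum_{j=0}^{m-1}\omega^jp(t+2\pi j/m).$$

Since $A(t+2\pi/m)=\omega A(t)$ and $A(-t)=\overline{A(t)}$,

$$\sum_ky^{k^2}|\hat u(k)|^2=\frac1{2\pi}\int_{\mathbf T}p(t)A(t)\,dt=\frac1\pi\int_0^{\pi/m}\mathrm{Re}\,\big(K(t)A(t)\big)\,dt.\tag{6}$$

Fix $t\in(0,\pi/m)$. For $\psi\in\{0,\pi/m\}$ and $\gamma=\psi-t$ we have

$$\mathrm{Im}\,\big(e^{i\psi}K(t)\big)=\sum_\phi p(\phi-\gamma)\sin\phi,\tag{7}$$

where $\phi$ runs over the $m$ angles $\psi+2\pi j/m$. This set is symmetric about $0$. Pairing $\phi$ with $-\phi$ shows that (7) is nonpositive for $\gamma<0$ and nonnegative for $\gamma>0$. Hence $K(t)$ lies in the closed sector $-\pi/m\le\mathrm{Arg}\le0$. It follows that $\mathrm{Re}\,(K(t)\zeta)\le\mathrm{Re}\,(K(t)\omega)$ for every $\zeta\in B_m\setminus\{1\}$.

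Set $D(t)=\mathrm{Re}\,\big(K(t)(1-\omega)\big)=2\sin(\pi/m)\,\mathrm{Im}\,(e^{i\pi/m}K(t))\ge0$. Then

$$\mathrm{Re}\,\big(K(t)A(t)\big)\le\mathrm{Re}\,(K(t)\omega)+\frac{D(t)}{2\pi}\,\big|\{\theta:u(\theta+t)=u(\theta)\}\big|.\tag{8}$$

Equality holds for $u(\theta)=\sigma(e^{i\theta})$, because then $u(\theta+t)\overline{u(\theta)}\in\{1,\omega\}$.

We claim that $D$ is nonincreasing. For $\psi=\pi/m$, the derivative of (7) in $\gamma$ is $-\sum_\phi p'(\phi-\gamma)\sin\phi$. Each term has the sign of $\sin(\phi-\gamma)\sin\phi$. This product is nonnegative, since $\phi$ is a multiple of $\pi/m$ and $0<\gamma<\pi/m$. The claim follows.

Extend $D$ to an even function on $[-\pi,\pi]$ that vanishes for $|t|\ge\pi/m$. The integral of the last term in (8) is a positive constant times

$$\sum_{\zeta\in B_m}\iint_{E_\zeta\times E_\zeta}D(\theta-\theta')\,d\theta\,d\theta',\qquad E_\zeta=u^{-1}(\zeta).$$

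Every $E_\zeta$ has length $2\pi/m$. For a kernel that is a nonincreasing function of distance, such a double integral is maximized, among sets of given length, by an arc [1]. So $\sigma(e^{i\theta})$ maximizes (6), and its value is $\Psi(y)$. □

The restriction of a symmetric function on $\mathbf C^N$ to a circle in one coordinate need not be symmetric. The next lemma removes the symmetry assumption.

**Lemma 2.2** *Let $u:\mathbf T\to B_m$ be arbitrary, and let $\nu\ge1$ be coprime to $m$. Then*

$$\sum_{j\equiv1}\ \sum_{l\in\mathbf Z}a_l\,y^{j^2}\,|\hat u(j+l\nu)|^2\le\Psi(y).$$

**Proof.** For $\phi\in\mathbf T$, let $I_\phi=\{\theta:\nu\theta-\phi\in[-\pi/m,\pi/m)\bmod2\pi\}$. The translates of $I_\phi$ by multiples of $2\pi/m$ partition $\mathbf T$. Hence a unique function $u_\phi$ agrees with $u$ on $I_\phi$ and has the symmetry required in Lemma 2.1. For $j\equiv1$,

$$\hat u_\phi(j)=\frac m{2\pi}\int_{I_\phi}u(\theta)e^{-ij\theta}d\theta=\sum_l\frac{\sin(\pi l/m)}{\pi l/m}\,\hat u(j+l\nu)\,e^{il\phi}.$$

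Apply Lemma 2.1 to $u_\phi$ and average over $\phi$, using Parseval's identity. □

Define $\epsilon(y)=1/20$ if $y^8\ge1/4$, and $\epsilon(y)=0$ otherwise.

**Lemma 2.3** *Let $m\ge6$ and $0<\rho\le\rho_0$. Every $u:\mathbf T\to B_m$ satisfies*

$$\kappa(1-\epsilon(y))\,y\,|\hat u(0)|^2+\sum_{k\ne0}\rho^{d(k)}y^{k^2}|\hat u(k)|^2\le\Psi(y).$$

**Proof.** Add the inequalities of Lemma 2.2 for $\nu=1$ and $\nu=m-1$, with weights $1-\epsilon$ and $\epsilon$, where $\epsilon=\epsilon(y)$. Let $W_k$ be the resulting coefficient of $|\hat u(k)|^2$. Then $W_0\ge\kappa(1-\epsilon)y$, and $W_k\ge y^{k^2}$ for $k\equiv1$. It remains to prove

$$W_k\ge\rho_0^d\,y^{k^2}\qquad\text{for } k\ne0,\quad d=d(k)\ge1.\tag{9}$$

We have $\rho_0<0.682$, $\rho_0^2=0.465$, $\rho_0^3<0.318$ and $\rho_0^4<0.217$.

Let $j$ and $j'$ be the two consecutive elements of $1+m\mathbf Z$ that enclose $k$, at distances $d$ and $m-d$ from it. At least one of them has absolute value at most $|k|$. If $d=m/2$, let $j$ be such an element.

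If $|j|\le|k|$, then $W_k\ge0.95\,a_dy^{k^2}$. This gives (9), because $a_1>0.911$, $a_2>0.683$, and $a_d\ge4/\pi^2>0.405$ for all $d\le m/2$.

From now on $J:=|j|=|k|+d$, $|j'|\le|k|$ and $d<m/2$. Then $J\in\{m-1,m+1,2m-1,2m+1,\dots\}$ and

$$W_k\ge0.95\,a_d\big(y^{j^2}+b\,y^{j'^2}\big),\qquad b=\frac{d^2}{(m-d)^2}.\tag{10}$$

Let $\delta<1$ be any upper bound for

$$\frac{j^2-k^2}{j^2-j'^2}=\frac dm\cdot\frac{2J-d}{2J-m}.$$

With $v=y^{j^2-j'^2}<1$, the weighted arithmetic-geometric mean inequality gives, for every $b>0$,

$$y^{-k^2}\big(y^{j^2}+b\,y^{j'^2}\big)\ge v^\delta+b\,v^{\delta-1}\ge G(\delta,b):=(1-\delta)^{\delta-1}(b/\delta)^\delta.\tag{11}$$

Suppose that $\delta=\lambda d/m$ with $\lambda\le2$, and that $b$ is as in (10). Then $b\ge(\delta/\lambda)^2e^\delta$ and $(1-\delta)^{\delta-1}\ge e^{\delta(1-\delta)}$. Therefore

$$G(\delta,b)\ge(e\delta/\lambda^2)^\delta\ge\exp(-\lambda^2/e^2).\tag{12}$$

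For $d\ge2$ we may take $\lambda=2$. For $d=1$ and $J\ge2m-1$ we may take $\lambda=(4m-3)/(3m-2)$, which is $21/16$ for $m=6$ and is always below $4/3$. The following lower bounds prove (9) in these cases.

| Case | $a_d$ | $G$ | $0.95\,a_dG$ |
|---|---|---|---|
| $d\ge4$ | 0.405 | 0.581, by (12) | 0.223 |
| $d=3$, $m\ge8$ | 0.614 | 0.581, by (12) | 0.338 |
| $d=3$, $m=7$ | 0.524 | $G(6/7,9/16)>0.92$ | 0.457 |
| $d=2$, $m\ge9$ | 0.847 | 0.581, by (12) | 0.467 |
| $d=2$, $m=8$ | 0.810 | $G(1/2,1/9)=2/3$ | 0.513 |
| $d=2$, $m=7$ | 0.758 | $G(4/7,4/25)>0.69$ | 0.496 |
| $d=2$, $m=6$ | 0.683 | $G(2/3,1/4)=3/4$ | 0.486 |
| $d=1$, $J\ge2m-1$, $m\ge7$ | 0.934 | 0.786, by (12) | 0.697 |
| $d=1$, $J\ge2m-1$, $m=6$ | 0.911 | 0.792, by (12) | 0.685 |

We are left with $d=1$ and $J=m\pm1$, that is, with $k=m$ and $k=2-m$. Here $j'=1$, and the inequality for $\nu=m-1$ also contributes:

$$W_k\ge\kappa\Big[(1-\epsilon)\Big(y^{J^2}+\frac y{(m-1)^2}\Big)+\epsilon y\Big].$$

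Suppose first that $y<2^{-1/4}$, so that $\epsilon=0$. If $J\ge6$, then $y^{1-k^2}\ge2^{J(J-2)/4}\ge J^2\ge(m-1)^2$, and so $W_k\ge\kappa y^{k^2}$. If $J=5$, then $m=6$ and $W_ky^{-k^2}\ge\kappa(y^9+y^{-15}/25)$. This expression decreases on $(0,2^{-1/4}]$, and at the right endpoint it exceeds $0.9118\cdot0.7483>0.682$.

Suppose finally that $\epsilon=1/20$. Use (11) with $b=1/19+1/(m-1)^2$ and $\delta\ge(2J-1)/(J^2-1)$. For $J=5$, $J=6$ and $J\ge7$, respectively, we obtain the bounds

$$G\big(\tfrac38,\tfrac1{19}+\tfrac1{25}\big)>0.79,\qquad G\big(\tfrac{11}{35},\tfrac1{19}+\tfrac1{36}\big)>0.84,\qquad G\big(\tfrac{13}{48},\tfrac1{19}\big)>0.80.$$

Since $0.95\cdot0.911\cdot0.79>0.682$, (9) holds here too. □

We return to the random variable $y$ in (1), and put

$$\Lambda(\tau)=\kappa\,\mathsf E\big[(1-\epsilon(y))\,y\mid\tau\big].$$

This is the weight that Lemma 2.3 makes available for the mean of a function on a circle. We now show that it is large enough.

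**Lemma 2.4** *Let $m\ge6$ and $0<\rho\le\rho_0$. For every complex-valued $\psi$ with $\mathsf E|\psi(\tau)|^2<\infty$,*

$$\rho^3\,\mathsf E\,\psi(\tau)\overline{\psi(\tau')}\le\mathsf E\,\Lambda(\tau)|\psi(\tau)|^2.$$

*If $\mathsf E\,\psi(\tau)=0$, the inequality holds with $\rho$ in place of $\rho^3$.*

**Proof.** *A lower bound for $\Lambda$.* Let $q=\rho^2\le0.465$, and let $x$ be as in (2). Termwise comparison in (2) gives $h_3\le xh_1/4$. Since $\epsilon(y)\le\min(1,4y^8)/20$,

$$\Lambda\ge\kappa h_1\big(1-\min(1,x)/20\big).$$

Also $h_1=\frac12\sqrt{\pi x}\,e^{-x}\sum_n p_nx^n/n!$, where $p_0=1$ and $p_n=p_{n-1}(2n+1)/(2n+2)$. The coefficient of $x^n/n!$ in $(1+x/4)\sum_np_nx^n/n!$ is $s_n=p_n+np_{n-1}/4$. We have $s_0=s_1=1$ and

$$\frac{s_{n+1}}{s_n}=\frac{2n^3+15n^2+23n+8}{2n^3+14n^2+24n+8}\ge1.$$

Hence $h_1\ge\frac12\sqrt{\pi x}/(1+x/4)$. Moreover, $(1+x/4)/(1-\min(1,x)/20)\le1+6x/19$ and $6x/19\le0.275\,\tau$. With $\gamma=0.275$ we conclude that

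$$\frac1{\Lambda(\tau)}\le\frac{2\sqrt{1-q}}{\kappa\rho}\cdot\frac{\tau^{-1/2}+\gamma\tau^{1/2}}{\sqrt\pi}.\tag{13}$$

*Reduction to a matrix.* The Laguerre polynomials $L_j$ form an orthonormal basis for $e^{-\tau}d\tau$, and $\mathsf E[L_j(\tau')\mid\tau]=q^jL_j(\tau)$. Define the positive semidefinite matrices

$$A_{ij}=\pi^{-1/2}\,\mathsf E\big[(\tau^{-1/2}+\gamma\tau^{1/2})L_iL_j\big],\qquad M=(\rho^{i+j}A_{ij})_{i,j\ge0},\qquad M'=(\rho^{i+j-2}A_{ij})_{i,j\ge1}.$$

If $\psi=\sum\psi_jL_j$, then $\mathsf E\,\psi(\tau)\overline{\psi(\tau')}=\sum q^j|\psi_j|^2$. Let $S$ be a partial sum of this series, and let $v=\sum q^j\psi_jL_j$ over the same indices. By the Cauchy–Schwarz inequality and (13),

$$S^2=|\mathsf E\,\psi\bar v|^2\le\mathsf E\big[\Lambda|\psi|^2\big]\cdot\mathsf E\big[|v|^2/\Lambda\big]\le\mathsf E\big[\Lambda|\psi|^2\big]\cdot\frac{2\sqrt{1-q}}{\kappa\rho}\,\|M\|\,S.$$

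If $\psi_0=0$, we may replace $\|M\|$ by $q\|M'\|$. Now $2q\sqrt{1-q}<0.6803$ and $0.6803\cdot1.34<0.9117<\kappa$. So both assertions follow once we show that $\|M\|$ and $\|M'\|$ are at most $1.34$.

*The entries.* Write $(1-t)^{-1/2}=\sum b_nt^n$ and $(1-t)^{1/2}=\sum c_nt^n$. Thus $b_n=4^{-n}\binom{2n}n$ and $c_n=-b_n/(2n-1)$. The generating function of the Laguerre polynomials gives $L_j=\sum_nb_{j-n}L_n^{(-1/2)}=\sum_nc_{j-n}L_n^{(1/2)}$. By orthogonality,

$$A_{ij}=\sum_{n\le\min(i,j)}b_n\big[b_{i-n}b_{j-n}+\gamma(n+\tfrac12)c_{i-n}c_{j-n}\big].$$

In particular $A_{00}=1.1375$, $A_{01}=0.43125$ and $A_{11}=0.990625$. For $j\ge2$,

$$0\le A_{0j}=b_j+\tfrac\gamma2c_j\le\tfrac38,\qquad 0\le A_{1j}=\tfrac12(b_j+b_{j-1})+\tfrac\gamma4(3c_{j-1}-c_j)\le\tfrac{11}{32}.$$

For the last bound, $A_{12}<0.343$, while for $j\ge3$ the first summand is at most $11/32$ and the second is negative.

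For the diagonal entries with $j\ge2$, the identity $\sum_nb_nb_{j-n}=1$ gives $\sum_nb_nb_{j-n}^2\le(1+b_j)/2\le11/16$. The sequence $(n+\frac12)b_n$ has increments $b_n/2$, and $\sum c_n^2=4/\pi$ by Parseval's identity. Therefore

$$A_{jj}\le\frac{11}{16}+\frac{4\gamma}\pi\Big(\frac{15}{16}+\frac5{32}(j-2)\Big)\le1.02+0.06(j-2).$$

*The norms.* A positive semidefinite matrix $\begin{pmatrix}a&v^{\mathrm T}\\v&C\end{pmatrix}$ has norm at most $t$ whenever $t>\max(a,\|C\|)$ and $(t-a)(t-\|C\|)\ge\|v\|^2$. For $M'$ we have

$$\|v\|^2\le\Big(\frac{11}{32}\Big)^2\frac q{1-q}<0.103,\qquad\|C\|\le\mathrm{tr}\,C\le\frac{1.02\,q}{1-q}+\frac{0.06\,q^2}{(1-q)^2}<0.94.$$

Since $(1.29-A_{11})(1.29-0.94)>0.104$, we get $\|M'\|\le1.29$. For $M$ we have $C=qM'$, so $\|C\|<0.6$, and

$$\|v\|^2\le qA_{01}^2+\Big(\frac38\Big)^2\frac{q^2}{1-q}<0.144.$$

Since $(1.34-A_{00})(1.34-0.6)>0.149$, we get $\|M\|\le1.34$. □

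The lemmas combine to give the inequality in every dimension.

**Theorem 2.5** *Let $m\ge6$ and $0\le\rho\le\rho_0$, and let $(X,Y)$ be a $\rho$-pair in $\mathbf C^N$. If $f:\mathbf C^N\to B_m$ satisfies $f(\omega x)=\omega f(x)$ almost everywhere, then*

$$\mathsf E\,f(X)\overline{f(Y)}\le F_m(\rho).$$

*Equality holds for $f(x)=\sigma(x_1)$.*

**Proof.** The left side is real by symmetry. It vanishes for $\rho=0$, so let $\rho>0$. A unitary change of coordinates preserves the hypothesis, and we choose one so that

$$\mathsf E\,f(X)\bar X_j=0,\qquad j=2,\dots,N.\tag{14}$$

Write $x=(\sqrt\tau e^{i\theta},t)$ with $t\in\mathbf C^{N-1}$. We use the orthonormal basis of complex Hermite polynomials in $t$. A basis element $H$ of bidegree $(p,q)$ satisfies $H(\omega t)=\omega^{p-q}H(t)$. It is an eigenfunction of conditional expectation along a $\rho$-pair, with eigenvalue $\rho^{p+q}$. Expand

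$$f=\sum_kf_k(\tau,t)e^{ik\theta},\qquad f_k(\tau,t)=\sum_Hf_{k,H}(\tau)H(t).$$

The symmetry of $f$ forces $f_{k,H}=0$ unless $k+p-q\equiv1$. Applying (1) to the first coordinate,

$$\mathsf E\,f(X)\overline{f(Y)}=\sum_{k,H}\rho^{p+q}\,\mathsf E\big[y^{k^2}f_{k,H}(\tau)\overline{f_{k,H}(\tau')}\big].\tag{15}$$

Consider a nonzero term with $k\ne0$. It has $p+q\ge|p-q|\ge d(k)$. The conditional means of $y^{k^2}$ given $\tau$ and given $\tau'$ are the same function $h_{|k|}$. By the Cauchy–Schwarz inequality, the term is at most $\rho^{d(k)}\mathsf E[y^{k^2}|f_{k,H}(\tau)|^2]$.

Consider a nonzero term with $k=0$. Then $p-q\equiv1$, so either $p+q\ge3$ or $(p,q)=(1,0)$. In the second case $H$ is a coordinate of $t$, and $\mathsf Ef_{0,H}(\tau)=0$ by (14). In both cases Lemma 2.4 bounds the term by $\mathsf E[\Lambda(\tau)|f_{0,H}(\tau)|^2]$.

Summing over $H$, we find that (15) is at most

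$$\mathsf E\Big[\kappa(1-\epsilon(y))\,y\,|f_0(\tau,t)|^2+\sum_{k\ne0}\rho^{d(k)}y^{k^2}|f_k(\tau,t)|^2\Big],$$

where $t$ is standard normal and independent of $(\tau,y)$. For fixed $(\tau,t,y)$, apply Lemma 2.3 to $u(\theta)=f(\sqrt\tau e^{i\theta},t)$. The expression in brackets is at most $\Psi(y)$, and (5) finishes the proof. □

## 3 Synchronization Problems and Their Complex SDP Relaxations

### 3.1 The Ratio of the Sector Rule

The complex SDP relaxation of (SY) is

$$\text{(SR)}\qquad\max\ \sum_e2w_e\big(1+\mathrm{Re}\,(\omega^{-c_e}Z_{k_el_e})\big)\qquad\text{s.t. } Z_{kk}=1\ (k=1,\dots,n),\quad Z\succeq0.$$

Denote the two optimal values by $v(SY)$ and $v(SR)$. The algorithm draws a centered complex normal vector $\xi$ whose covariance $\mathsf E\,\xi\xi^{\mathrm H}$ is an optimal $Z$, and returns $z_k=\sigma(\xi_k)$.

The entries of $Z$ are complex, whereas Theorem 2.5 concerns real correlations up to $\rho_0$. We must therefore locate the worst entry.

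**Lemma 3.1** *Let $m\ge6$. The minimum defining $\alpha_m$ is attained at a point $\rho_m\in(0,\rho_0]$. Moreover,*

$$1+\mathrm{Re}\,F_m(z)\ge\alpha_m(1+\mathrm{Re}\,z)\qquad\text{for all } |z|\le1.\tag{16}$$

**Proof.** From (3) and the definition of $F_6$,

$$g_1(r)=\frac\pi4\Big(r+\frac{r^3}8+\frac{3r^5}{64}+\frac{25r^7}{1024}+\frac{245r^9}{16384}+\frac{1323r^{11}}{131072}+\cdots\Big),\tag{17}$$

$$\mathrm{Re}\,F_6(x+it)=\frac3{2\pi}\Big(\arcsin x+\frac12\arcsin\frac{x+\sqrt3\,t}2+\frac12\arcsin\frac{x-\sqrt3\,t}2\Big).\tag{18}$$

*The minimizer.* The derivative of $(1+F_m(r))/(1+r)$ has the sign of $T(r)-1$, where $T=(1+r)F_m'-F_m$. The function $T$ increases, and $T(0)=\kappa\pi/4<1$. For $m=6$, (18) gives $T(\rho_0)>\frac3{2\pi}\cdot2.095>1$. For $m\ge7$, every monomial in (4) contributes a nonnegative amount to $T$. The first five terms of (17) already give $T(\rho_0)>1.075\,\kappa>1$. This proves the first assertion.

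*Bounds on $\alpha_m$.* Let $\sum'$ denote summation over $k\equiv1$, $k\ne1$, and put $E(r)=\kappa\sum'g_{|k|}(r)/k^2$. Then $F_m=\kappa g_1+E$ and $E\le1-\kappa$ on $[0,1]$. For $m\ge7$ we also have $E\le(1-\kappa)g_6$.

In (3), replace the second parameter $k/2$ by $(k+1)/2$. The hypergeometric function increases and becomes $(2/(1+\sqrt{1-r^2}))^k$. The constants $C_k=2^k\Gamma(k/2+1)^2/k!$ satisfy $C_6=16/5$, $C_7<3.5$ and $C_{k+2}=C_k(k+2)/(k+1)$. Hence

$$g_k(r)\le\frac{8k}{15}\Big(\frac r{1+\sqrt{1-r^2}}\Big)^k,\qquad k\ge6.\tag{19}$$

In particular $g_6(2/3)<0.01$. Also $g_1(2/3)<0.55915$. Taking $r=2/3$ in the definition of $\alpha_m$, we get

$$\alpha_m\le0.9355\,\kappa+0.606\,(1-\kappa)\le\kappa,\qquad m\ge7.\tag{20}$$

For $m=6$, (18) at $r=\rho_0$ gives $\alpha_6<0.907<\kappa$.

*Two easy cases.* Write $z=re^{i\varphi}$ and $c=\cos\varphi$. If $c\le0$, then (4) and $g_1(r)\le r$ give $1+\mathrm{Re}\,F_m(z)\ge\kappa(1+rc)$, which implies (16).

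If $c\ge0$ and $m=6$, expand (18) in powers of $x$ and $t$. All coefficients are nonnegative, and only even powers of $t$ occur. Thus $\mathrm{Re}\,F_6(z)\ge F_6(\mathrm{Re}\,z)$, and (16) follows.

From now on $c\ge0$ and $m\ge7$. Put $s(r)=1+F_m(r)-\alpha_m(1+r)\ge0$. The difference between the two sides of (16) is

$$\Delta=c\,s(r)+(1-c)(1-\alpha_m)-\kappa{\sum}'g_{|k|}(r)\,\frac{c-\cos k\varphi}{k^2}.$$

*The case $r\le4/5$.* Since $c-\cos k\varphi\le1-\cos k\varphi\le k^2(1-c)$,

$$\Delta\ge(1-c)\Big(1-\alpha_m-\kappa{\sum}'g_{|k|}(4/5)\Big).$$

By (19), $g_k(4/5)\le\frac{8k}{15}2^{-k}$. The values of $|k|$ are $m-1$, $m+1$ and distinct integers that are at least $13$. So the sum is less than $0.069$ for $m=7$, and less than $0.041$ for $m\ge8$. By (20), $1-\alpha_m\ge0.0645\,\kappa+0.394\,(1-\kappa)$. As $1-\kappa>0.065$ for $m=7$, we obtain $\Delta\ge0$ in both cases.

*The case $r\ge4/5$.* Since $c-\cos k\varphi\le2c+(1-c)$,

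$$\Delta\ge c\,(s-2E)+(1-c)(1-\alpha_m-E).$$

The last term is nonnegative because $E\le1-\kappa\le1-\alpha_m$. It remains to show that $s\ge2E$.

The function $\log g_6$ is convex in $\log r$. Also $g_6(4/5)\le0.05<(4/5)^{13}$ and $g_6(1)=1$. Therefore $g_6(r)\le r^{13}$ on $[4/5,1]$, and (20) gives

$$s-2E\ge\kappa\big[1+g_1(r)-0.9355(1+r)\big]-(1-\kappa)\big[r^{13}+0.606(1+r)-1\big].$$

The second bracket is positive, and $\kappa/(1-\kappa)>14.29$. It thus suffices that $14.29$ times the first bracket exceed the second. By (17), their difference is at least

$$P(r)=1.31-2.76r+1.40r^3+0.52r^5+0.27r^7+0.16r^9+0.11r^{11}-r^{13}.$$

By Descartes' rule, $P$ has at most three positive roots. We have $P(0)>0$, $P(2/3)<-0.03$, $P(4/5)>0.02$, $P(1)=0.01$, and $P(r)<0$ for large $r$. So all three roots lie outside $[4/5,1]$, and $P$ is positive on this interval. □

**Theorem 3.2** *For $m\ge6$, the expected objective value of the rounded solution is at least $\alpha_m\,v(SR)\ge\alpha_m\,v(SY)$.*

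**Proof.** We have $\mathsf E\,z_k\bar z_l=F_m(Z_{kl})$ and $F_m(\omega z)=\omega F_m(z)$. Hence the expected value of the term $e$ is $2w_e\big(1+\mathrm{Re}\,F_m(\omega^{-c_e}Z_{k_el_e})\big)$. Apply (16) and sum over $e$. □

### 3.2 Optimality of the Sector Rule

We shall use a theorem of Raghavendra [14], in the following form. Fix a finite alphabet and a finite family of two-variable payoff functions with values in $[0,1]$. An instance is a weighted average of such payoffs.

A solution of its *basic relaxation* consists of a real unit vector $b_0$, real vectors $b_{k,a}$ for each variable $k$ and label $a$, and, for each term, a probability distribution on the labels of its variables. For variables $k,l$ of that term, possibly equal, one requires

$$\langle b_{k,a},b_{l,a'}\rangle=\mathrm{Prob}\{k\text{ has label }a,\ l\text{ has label }a'\},\qquad\sum_ab_{k,a}=b_0.$$

Each term is evaluated under its own distribution. Suppose that some instance has relaxation value at least $c$ and optimum at most $s$. The theorem states that, under the Unique Games Conjecture, it is then NP-hard for every $\eta>0$ to distinguish instances with optimum at least $c-\eta$ from instances with optimum at most $s+\eta$.

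**Theorem 3.3** *Let $m\ge6$.*

*(i) The infimum of $v(SY)/v(SR)$ over all instances with $v(SR)>0$ equals $\alpha_m$.*

*(ii) Assume the Unique Games Conjecture. For every $\eta>0$, it is NP-hard to approximate $v(SY)$ within the ratio $\alpha_m+\eta$.*

**Proof.** The instances are complex versions of those in [4]. Let $\rho=\rho_m$, and let $\varepsilon>0$ be small. Take a $\rho$-pair $(X,Y)$ in $\mathbf C^N$, and put $\hat X=X/\|X\|$ and $\hat Y=Y/\|Y\|$. By the law of large numbers, we can choose $N$ so that $|\hat Y^{\mathrm H}\hat X-\rho|\le\varepsilon$ with probability at least $1-\varepsilon$.

The group $B_m$ acts freely on the unit sphere. We may therefore partition the sphere into Borel sets $\omega^aC_k$, with $0\le a<m$ and $1\le k\le n$, each of diameter at most $\varepsilon$. Choose $v_k\in C_k$, and put $Z_{kl}=v_l^{\mathrm H}v_k$. For every quadruple $(k,a,l,b)$ with

$$|\omega^{a-b}Z_{kl}-\rho|\le3\varepsilon,\tag{21}$$

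include the term $|\omega^az_k+\omega^bz_l|^2=|z_k+\omega^{b-a}z_l|^2$, with weight $\mathrm{Prob}\{\hat X\in\omega^aC_k,\ \hat Y\in\omega^bC_l\}$. The total weight is at least $1-\varepsilon$. Hence $Z$ is feasible for (SR) and has value at least

$$2(1-\varepsilon)(1+\rho-3\varepsilon).\tag{22}$$

Given $z\in B_m^n$, define $f(x)=\omega^az_k$ for $x/\|x\|\in\omega^aC_k$. Then $f(\omega x)=\omega f(x)$. The omitted terms are nonnegative, so the value of $z$ is at most $\mathsf E|f(X)+f(Y)|^2$. By Lemma 3.1 we may apply Theorem 2.5, which gives

$$v(SY)\le2\big(1+F_m(\rho)\big)=2\alpha_m(1+\rho).\tag{23}$$

Letting $\varepsilon\to0$ and using Theorem 3.2 proves (i).

For (ii), we extend $Z$ to a solution of the basic relaxation with the same value. Let

$$\Pi(\zeta)=1+2\sum_{0<j<m/2}\mathrm{Re}\,\zeta^j+\mathrm{Re}\,\zeta^{m/2},$$

where the last term is present only for even $m$. Define

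$$B_{(k,a),(l,b)}=m^{-2}\,\Pi(\omega^{b-a}Z_{kl}).$$

The numbers $\omega^{b-a}Z_{kl}$ are the inner products of the vectors $\omega^{-a}v_k$. By the Schur product theorem, $B$ is a real positive semidefinite matrix. Let $b_{k,a}$ be real vectors with Gram matrix $B$; the label $a$ stands for $z_k=\omega^a$.

We have $\Pi(1)=m$ and $\Pi(\omega^a)=0$ for $a\not\equiv0$. So, for fixed $k$, the vectors $b_{k,a}$ are orthogonal and have squared length $1/m$. Since $\sum_a\Pi(\omega^a\zeta)=m$ for every $\zeta$, the sum $\sum_ab_{k,a}$ is the same unit vector $b_0$ for all $k$.

For $\zeta\in B_m$, summing the geometric series gives

$$|1-\rho\zeta|^2\,\Pi(\rho\zeta)=\begin{cases}(1-\rho^2)(1-\rho^L\zeta^L),&m=2L,\\(1-\rho)(1+\rho-2\rho^{L+1}\mathrm{Re}\,\zeta^L),&m=2L+1.\end{cases}$$

Both expressions are strictly positive. By (21) and continuity, for small $\varepsilon$ the block $(B_{(k,a),(l,b)})_{a,b}$ is nonnegative whenever $k$ and $l$ share a term. It is therefore a probability distribution with uniform marginals. Under this distribution,

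$$\mathsf E\,z_k\bar z_l=m^{-2}\sum_{a,b}\omega^{a-b}\,\Pi(\omega^{b-a}Z_{kl})=Z_{kl}.$$

Thus the basic relaxation has value at least (22), while the optimum obeys (23). Divide the payoffs by $4$, normalize the weights, and apply Raghavendra's theorem with $\varepsilon$ sufficiently small. □

### 3.3 The Continuous Limit

By (4), $|F_m-g_1|\le1-\kappa$ on $[0,1]$. Consequently

$$\lim_{m\to\infty}\alpha_m=\alpha_\infty:=\min_{0\le r\le1}\frac{1+g_1(r)}{1+r}\approx0.9349.$$

Consider the continuous problem of maximizing $\sum_ew_e|z_{k_e}+u_ez_{l_e}|^2$ over $|z_k|=1$, where the data $u_e$ are complex numbers of modulus one. The termwise estimate in [17, Subsection 3.3] shows that phase rounding achieves the ratio $\alpha_\infty$ on it.

**Corollary 3.4** *The complex SDP relaxation of this problem has integrality ratio $\alpha_\infty$. Under the Unique Games Conjecture, every larger ratio is NP-hard to achieve.*

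**Proof.** Take an instance of (SY), and let $w$ be the total weight of its terms with $k_e\ne l_e$. A uniformly random assignment shows that $v(SY)\ge2w$. Moving unit-modulus variables to the nearest points of $B_m$ changes the objective by at most $4\pi w/m$. Hence the continuous optimum of the same instance lies between $v(SY)$ and $(1+2\pi/m)\,v(SY)$. The two problems have the same relaxation, so both claims follow from Theorem 3.3 with $m$ large. □
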